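# The Price of Missing Context in Bootstrapped Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional meta-reinforcement learning uses a task's context, one of $K$ labels, to select a state representation. Its theory assumes Monte Carlo returns, while its algorithms bootstrap. We study the cost of withholding the context in policy evaluation from one-step transitions, when the sampling distribution is within a factor $\kappa$ of a stationary one.

The cost changes at the discount factor $2\sqrt\kappa/(1+\kappa)$. Below it, a conditional learner with squared-error risk $\mathcal E$ on $n$ independent transitions yields a context-free learner with risk $O(\mathcal E+\log K/n)$ on $2n$ transitions. Above it, the guarantee becomes $O((\mathcal E+\log K/n)^{2/p})$ for an explicit $p>2$. With unknown dynamics and an unrestricted number of states, no algorithm improves this exponent.

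For every $\kappa>1$ we also give a family of tasks on $S$ states, with polylogarithmic horizon, for which one feature per context suffices. A fixed shared linear representation needs $\Omega(S/\log^8S)$ features for bootstrapped regression to converge on all these tasks with inverse-polylogarithmic error. Monte Carlo regression needs only $\log_2S$.

## 1 Introduction

Meta-reinforcement learning (meta-RL) saves samples by carrying structure from old tasks to new ones. Often this structure is a state representation $\phi$, and a new task is evaluated by fitting a linear head $\phi(s)^\top w$. If tasks form clusters, each cluster can have its own representation, selected by a context. Sun et al. [2024] call this *conditional meta-RL*. They argue for it by comparing two upper bounds on the transfer risk, and they leave open whether an encoder could supply the context.

Their analysis regresses on Monte Carlo returns. In that setting a context with few values is easy to replace. One can concatenate the clusters' representations, or fit each one and choose by validation. Their algorithm, however, builds its targets from the previous value estimate and draws initial states uniformly, which need not be stationary for the policy.

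In this paper we show that both replacements can fail under bootstrapping, however close the sampling distribution is to stationarity, provided the horizon is long enough.

1. **Sharing a representation can require almost a lookup table** (Theorem 1). This holds for every fixed linear representation and ridge parameter, even with unlimited data, if accurate convergence is required on all tasks.
2. **Inferring the context has an exact statistical price** (Theorems 2 and 3). Above an explicit discount threshold, with unknown dynamics and independent transitions, the worst-case cost is of order $(\log K/n)^{2/p}$ instead of $\log K/n$. The lower bound covers all algorithms, including neural encoders. A pairwise test attains it.

## 2 Related work

**Conditional meta-learning:** Denevi et al. [2020, 2022] analyze conditioning in supervised learning, and Sun et al. [2024] adapt their analysis to value functions. Rakelly et al. [2019] infer the context from an unordered set of transitions, which is the kind of data we consider.

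**Stable representations in RL:** Linear temporal-difference learning converges under stationary sampling [Tsitsiklis and Van Roy, 1997] and can diverge otherwise [Baird, 1995]. Overmars et al. [2025] give a discount condition for convergence on reversible chains. Ghosh and Bellemare [2020] construct stable representations for one known kernel, and averagers are stable for all kernels [Gordon, 1995].

Divergence examples and the hardness result of Wang et al. [2021] exhibit particular bad features. Theorem 1 applies to all features. It resembles the exponential rank bounds of Figiel et al. [1988] for bounded operators that fix a subspace, but it assumes only convergence on nearly stationary tasks.

**Evaluation from transitions:** Xie and Jiang [2021] select among value functions by a tournament, assuming a pointwise bound on transition densities. Liu et al. [2025] use linear tests in such a tournament. Foster et al. [2022] show that realizability and bounded concentrability do not give polynomial sample complexity.

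The closest work is Jia et al. [2024]. They bound the sample complexity from both sides through the concentrability of an aggregated model. At horizon $H$, they show that this quantity can be $2^{\Omega(H)}$ when the true concentrability is $O(H^3)$. They also treat trajectory data, which we do not.

We borrow from the last two papers the device of hiding state types in large sets of similar-looking states. Our lower bound holds with concentrability arbitrarily close to one. To our knowledge, the exact exponent under a two-sided density bound is new.

## 3 Background

Fix a policy, so that a task is a Markov reward process on a finite set $\mathcal S$ of $S$ states. Each state has a joint law for the reward and the next state. Write $P$ for the transition matrix, $r$ for the mean reward and $\gamma<1$ for the discount factor. Rewards lie in $[-(1-\gamma),1-\gamma]$, so the value function $V=(I-\gamma P)^{-1}r$ satisfies $|V|\le1$.

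Each task has a sampling distribution $\nu$ of full support. Inner products and unmarked norms are those of $L^2(\nu)$. A task has **mismatch at most $\kappa$** if
$$
m\nu\text{ is invariant under }P\text{ for some function }m:\mathcal S\to[1,\kappa]. \tag{1}
$$
Stationary sampling is the case $\kappa=1$. Condition (1) implies $\nu P^t\le\kappa\nu$ for all $t$.

### 3.1 Within-task objective

The learner sees $n$ independent transitions $(s_i,r_i,s_i')$ with $s_i\sim\nu$. It returns $\hat V$ and incurs the loss $\|\hat V-V\|^2$.

Bootstrapped regression repeatedly fits $\phi(s_i)^\top w$ to the standard one-step targets $r_i+\gamma\phi(s_i')^\top w_{\rm old}$. Let $\Phi\in\mathbb R^{S\times d}$ be the feature matrix, $N=\operatorname{diag}(\nu)$, and $\lambda\ge0$ the ridge parameter. With unlimited data the iteration is
$$
V_{t+1}=T(r+\gamma PV_t),\qquad T=\Phi(\Phi^\top N\Phi+\lambda I)^\dagger\Phi^\top N. \tag{2}
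$$
The operator $T$ is self-adjoint and $0\preceq T\preceq I$. Its trace, the *effective dimension*, is at most $d$.

### 3.2 Unconditional meta-RL

A task and a context $c\in\{1,\dots,K\}$ are drawn from a joint distribution. The *transfer risk* is $\mathbb E\|\hat V-V\|^2$, averaged over the task and the data. An unconditional learner may know the joint distribution but sees only the transitions. A *shared representation* is one pair $(\phi,\lambda)$ used in (2) for all tasks.

### 3.3 Conditional meta-RL

A conditional learner also sees $c$. For example, it may run (2) with features $\phi(\cdot,c)$.

## 4 The advantage of conditional meta-RL

For $q\ge2$ define
$$
\Lambda(q)=\max_{0\le\alpha\le1}\big(\alpha+(1-\alpha)\kappa\big)^{1/q}\big(\alpha+(1-\alpha)\kappa^{-1/(q-1)}\big)^{1-1/q},
\qquad
\gamma_\kappa=\frac1{\Lambda(2)}=\frac{2\sqrt\kappa}{1+\kappa}. \tag{3}
$$
If $\gamma>\gamma_\kappa$, there is a unique $p>2$ with
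$$
\gamma\Lambda(p)=1,\qquad\text{and it satisfies}\qquad
\frac{\ln\gamma_\kappa}{\ln\gamma}\le p\le\frac{2\ln\gamma_\kappa}{\ln\gamma}. \tag{4}
$$
All proofs are in the appendices. We start with a baseline that follows from Kantorovich's inequality.

**Proposition 1.** *If $\gamma<\gamma_\kappa$, iteration (2) converges for every representation and every task with mismatch at most $\kappa$. If also $\lambda=0$ and $V$ lies in the span of the features, the limit is $V$.*

Concatenating the clusters' representations therefore works below the threshold. To see how badly it can fail at longer horizons, take $\mathcal S=\{-1,1\}^K$ with $\nu$ uniform. Let cluster $c$ consist of all tasks with mismatch at most $\kappa$ that pay the reward $(1-\gamma)s_c$ and never change the coordinate $s_c$.

Every task in cluster $c$ has $V(s)=s_c$. With the single feature $\phi(s,c)=s_c$ and $\lambda=0$, iteration (2) becomes $w\leftarrow1-\gamma+\gamma w$ and converges to the exact value. With Monte Carlo targets, the $K$ shared features $\phi(s)=s$ are exact.

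**Theorem 1. (Shared representations)** *Let $K\ge2$ and $\kappa>1$, and put*
$$
\eta=\frac{\kappa-1}{\kappa+1},\qquad \delta=2^{-22}\eta^3K^{-4}.
$$
*Let $1-\delta\le\gamma<1$ and fix any shared representation. Suppose that on every task of the $K$ clusters, and from every initial weight vector, iteration (2) converges to a limit $V_\infty$ with $\|V_\infty-V\|\le\delta$. Then*
$$
d\ \ge\ \operatorname{Tr}T\ \ge\ \delta^2S .
$$

Since $K=\log_2S$, a lookup table is optimal up to a polylogarithmic factor. The proof uses only the tasks with $P=I$ and the tasks of cluster $K$. These two groups are served separately by $K$ features and by one feature, so one bit of context already gives an exponential saving.

In this family a nonlinear encoder could read the context from the rewards. The next theorem shows that, in general, encoders also pay a price.

**Theorem 2. (Arbitrary learners)** *Let $\gamma>\gamma_\kappa$, let $K=2^k$ with $k\ge1$, and let $n\ge\kappa k$. There are a finite state space, a distribution $\nu$, and a distribution over tasks and $K$ contexts such that:*

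- *every task has sampling distribution $\nu$ and mismatch at most $\kappa$;*
- *the context determines $V$, so a conditional learner has zero risk;*
- *every unconditional learner using $n$ transitions has*
$$
\mathbb E\|\hat V-V\|^2\ \ge\ \frac{(1-\gamma)^4}{10^5\,\kappa^{12}p^2}\left(\frac kn\right)^{2/p}. \tag{5}
$$

### 4.1 Conditional vs unconditional meta-RL

Theorem 3 below matches (5) in both $n$ and $K$. Among task distributions with conditional risk $O(\log K/n)$, the worst-case risk of the best unconditional learner is therefore $\Theta((\log K/n)^{2/p})$ when $\gamma>\gamma_\kappa$. It is $O(\log K/n)$ when $\gamma<\gamma_\kappa$.

For fixed $\kappa>1$, (4) gives $p=\Theta(1/(1-\gamma))$ as $\gamma\to1$. Take $k=1$ and $n=\lfloor2^p\rfloor$ in (5). Without one bit of context, reaching a risk that is a small multiple of $(1-\gamma)^6$ can then take exponentially many transitions in the horizon.

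**Example.** For $\kappa=2$ the threshold is $\gamma_\kappa\approx0.943$. At $\gamma=0.99$, the discount in the MiniGrid experiments of Sun et al., we have $p\approx6.9$. The worst-case rate without context is about $n^{-0.29}$.

## 5 An algorithm for inferring the context

The algorithm runs the conditional learner under every context and compares the results in pairs. Each comparison weights the temporal-difference error by an odd function $g$ of the disagreement between the two candidates.

If $\gamma<\gamma_\kappa$, take $g(x)=x$. If $\gamma>\gamma_\kappa$, the function depends on a parameter $\Delta>0$. Let $I$ be the least positive integer with $2^{-Ip}\le\Delta$, put $t_i=2^{-i}$ and $\tau=t_I$, and define
$$
g(x)=\operatorname{sign}(x)\sum_{i=1}^{I}v_i\,(|x|-t_i/2)_+^{p-1},\qquad v_i=t_i^{p-2}+(\tau/t_i)^{p-2}. \tag{6}
$$

**Algorithm 1: Meta test without context**

**Input:** a conditional learner, $2n$ transitions, and $\gamma,\kappa,\Delta$.

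1. For each $c$, run the learner with context $c$ on the first $n$ transitions. Clip its output to $[-1,1]$ and call the result $f_c$.
2. For each pair $c,c'$, put $z=(f_c-f_{c'})/2$ and $\bar f=(f_c+f_{c'})/2$, and compute
$$
D_{cc'}=\frac1n\sum_{i=n+1}^{2n}g(z(s_i))\big(\bar f(s_i)-r_i-\gamma\bar f(s_i')\big).
$$
3. Return $f_{\hat c}$, where $\hat c$ minimizes $\max_{c'}D_{cc'}$.

Taking a min–max of antisymmetric tests follows Baraud et al. [2017]. The new ingredient is the weight (6).

**Theorem 3.** *Consider any distribution over $K\ge2$ contexts and tasks with mismatch at most $\kappa$. Let a conditional learner have transfer risk $\mathcal E$ on $n$ transitions, and let $\Delta\ge\mathcal E+(\ln K)/n$. The transfer risk of Algorithm 1 is at most*
$$
C\Delta\quad\text{if }\gamma<\gamma_\kappa,\qquad\qquad C\Delta^{2/p}\quad\text{if }\gamma>\gamma_\kappa,
$$
*where $C$ depends only on $\gamma$ and $\kappa$.*

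The algorithm needs no knowledge of $P$, $\nu$ or $m$. It also applies to independent rollouts of length $\ell$, because $P^\ell$ satisfies (1) and the discount becomes $\gamma^\ell$. Any $\ell>\ln\gamma_\kappa/\ln\gamma$ restores the bound $O(\Delta)$. In the example above, six steps suffice.

## 6 Conclusions

Under bootstrapping, context can be worth far more than the Monte Carlo analysis suggests. Its absence can force a nearly tabular representation, and above the threshold $\gamma_\kappa$ it changes the best worst-case learning rate.

The results concern policy evaluation. Theorem 1 is a worst-case statement over tasks and assumes fixed features. Theorem 2 assumes unknown dynamics, independent one-step transitions and a state space that grows with $n$. We leave open the exact rate at $\gamma=\gamma_\kappa$, and whether a few known kernels can force the conclusion of Theorem 1.

## References

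L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

G. Denevi, M. Pontil, and C. Ciliberto. The advantage of conditional meta-learning for biased regularization and fine tuning. *NeurIPS*, 2020.

G. Denevi, M. Pontil, and C. Ciliberto. Conditional meta-learning of linear representations. *NeurIPS*, 2022.

T. Figiel, W. B. Johnson, and G. Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. *Studia Mathematica*, 1988.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

D. Ghosh and M. G. Bellemare. Representations for stable off-policy reinforcement learning. *ICML*, 2020.

G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

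Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

P. Liu et al. Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv preprint, 2025.

B. Muckenhoupt. Weighted norm inequalities for the Hardy maximal function. *Transactions of the AMS*, 1972.

R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 2007.

M. Overmars, J. Goseling, and R. Boucherie. Convergence of off-policy TD(0) with linear function approximation for reversible Markov chains. arXiv:2510.25514, 2025.

K. Rakelly, A. Zhou, C. Finn, S. Levine, and D. Quillen. Efficient off-policy meta-reinforcement learning via probabilistic context variables. *ICML*, 2019.

Y. Sun, L. Toni, and Y. Andreopoulos. Conditional meta-reinforcement learning with state representation. 2024.

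J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

## A A weighted inequality for the transition kernel

Let a random variable equal $1$ with probability $\alpha$ and $\kappa$ otherwise. The $q$-th power of the expression in (3) is its arithmetic mean divided by its power mean of order $-1/(q-1)$. This is the $A_q$ ratio of Muckenhoupt [1972]. Higher norms were used in value-error analysis by Munos [2007].

The ratio is nonincreasing in $q$. At $q=2$ it equals $1+\alpha(1-\alpha)(\kappa+\kappa^{-1}-2)$, whose maximum is $\gamma_\kappa^{-2}$. At $\alpha=1/2$ it is at least the ratio of the arithmetic mean to the geometric mean, which is $\gamma_\kappa^{-1}$. Hence
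$$
\gamma_\kappa^{-1}\le\Lambda(q)^q\le\gamma_\kappa^{-2}.
$$
For $\kappa>1$, the continuous function $\Lambda$ therefore decreases strictly to $1$, and (4) follows.

**Lemma 1.** *Assume (1) and let $q\ge2$. For every $f\ge0$,*
$$
\langle f^{q-1},Pf\rangle\le\Lambda(q)\,\mathbb E_\nu f^q. \tag{7}
$$
*Moreover, for every real function $z$ and every $t\ge0$, the function $f=(|z|-t)_+$ satisfies*
$$
\langle\operatorname{sign}(z)f^{q-1},\,z-\gamma Pz\rangle\ \ge\ (1-\gamma\Lambda(q))\,\mathbb E_\nu f^q+(1-\gamma)\,t\,\mathbb E_\nu f^{q-1}. \tag{8}
$$

*Proof.* Jensen's inequality and invariance give $\mathbb E_\nu[m(Pf)^q]\le\mathbb E_\nu[mf^q]$. By Hölder's inequality,
$$
\langle f^{q-1},Pf\rangle\le\big(\mathbb E_\nu[f^qm^{-1/(q-1)}]\big)^{1-1/q}\big(\mathbb E_\nu[f^qm]\big)^{1/q}.
$$
Write $m(s)=\alpha(s)+(1-\alpha(s))\kappa$. By convexity, $m^{-1/(q-1)}\le\alpha(s)+(1-\alpha(s))\kappa^{-1/(q-1)}$. Averaging $\alpha(s)$ with weights proportional to $f^q\nu$ proves (7).

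For (8), use $f^{q-1}|z|=f^{q-1}(f+t)$ and $|Pz|\le Pf+t$, and apply (7). ∎

Invariance also gives $\|Pf\|^2\le\mathbb E_\nu[mf^2]\le\kappa\|f\|^2$ for every real $f$.

*Proof of Proposition 1.* By (7), $|\langle f,Pf\rangle|\le\Lambda(2)\|f\|^2$ for every complex $f$. The matrix $TP$ has the same eigenvalues as $T^{1/2}PT^{1/2}$. Each of these has the form $\langle f,Pf\rangle$ with $\|f\|\le1$. So $\gamma TP$ has spectral radius at most $\gamma/\gamma_\kappa<1$, and (2) converges to its unique fixed point. If $TV=V$, that point is $V$. ∎

## B Lower bound for shared representations

We prove Theorem 1. The idea is to build a chain whose outward drift under $\nu$ is cancelled under the invariant measure. The cancellation is carried by random signs that a small representation cannot detect.

Write $\chi_i(s)=s_i$. On the task with $P=I$ in cluster $i$, the fixed-point equation gives $(T-I)\chi_i=(I-\gamma T)(V_\infty-\chi_i)$. Hence
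$$
\|(T-I)\chi_i\|\le\delta\quad\text{for all }i. \tag{9}
$$
Let $M=2^\ell$ be the least power of two with $M\ge16\ln K/\eta$. If $K\le\ell+2$, then $S\le128\ln K/\eta$, and (9) gives $\operatorname{Tr}T\ge1-\delta\ge\delta^2S$.

So assume $k:=K-2-\ell\ge1$, and suppose that $\operatorname{Tr}T<\delta^2S$. Put $\varrho=1+2\delta$. We construct a task in cluster $K$ for which $TP$ has the eigenvalue $\varrho$.

**Step 1: cells.** Let $c_i=M$ for $i\le k$, and $c_{k+i}=2^{i-1}$ for $1\le i\le\ell$. Put $J=\sum_ic_i$. For $u\in\{-1,1\}^{K-2}$ define
$$
j(s)=\sum_ic_i\mathbf 1\{s_i=u_i\},\qquad z=j-\frac J2=\frac12\sum_ic_iu_i\chi_i .
$$
Level $j\in\{0,\dots,J\}$ has probability $\nu_j=\binom k{\lfloor j/M\rfloor}2^{-k}/M$.

A *cell* $L$ is a set on which $s_K$ and $j(s)$ take given values. It is an *end cell* if $j\in\{0,J\}$, and an *interior cell* otherwise. Each end cell has exactly two states. The number of cells is $n_c=2(J+1)\le64K\ln K/\eta$, so $n_c^2\le2^{12}K^3/\eta^2$.

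Pair the states that differ only in coordinate $K-1$. Each pair lies within a cell. Let $\sigma:\mathcal S\to\{-1,1\}$ take opposite values on each pair, and define
$$
\mu=(1+\eta\sigma)\nu,\qquad R_Lf=\mathbb E_\mu[f\mid L]=\mathbb E_\nu[(1+\eta\sigma)f\mid L].
$$
Put $\psi_L=\sigma\mathbf 1_L$ for interior cells and $\psi_L=\mathbf 1_L$ for end cells.

**Step 2: choosing $u$ and $\sigma$.** We claim that they can be chosen so that
$$
\sum_L|R_L(T-I)z|+\sum_{L,L'}|R_LT\psi_{L'}|\ \le\ \varepsilon:=\frac\eta{128K}. \tag{10}
$$
Draw $u$ uniformly, and orient $\sigma$ on each pair independently at random. We have $|R_Lf|\le2\,\mathbb E_\nu[|f|\mid L]$. For any $G\ge0$ that does not depend on $u$, we also have $\mathbb E_u\mathbb E_\nu[G\mid L]\le2\,\mathbb E_\nu G$, because each state falls in level $j$ with probability $\nu_j$.

Take $G=\frac12\sum_ic_i|(T-I)\chi_i|$. Then (9) gives $\mathbb E|R_L(T-I)z|\le2J\delta\le n_c\delta$.

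Since $\nu$ is uniform, $T$ is a symmetric matrix with $T^2\preceq T$. For both kinds of cell, and for every $u$ and $s$,
$$
\mathbb E_\sigma\big(T\psi_{L'}(s)\big)^2\le2\sum_{s'}T(s,s')^2\le2T(s,s).
$$
Taking $G(s)=\sqrt{2T(s,s)}$ gives $\mathbb E|R_LT\psi_{L'}|\le4\sqrt{2\operatorname{Tr}T/S}\le6\delta$.

The left side of (10) therefore has mean at most $7n_c^2\delta\le\varepsilon$. Fix $u$ and $\sigma$ satisfying (10).

**Step 3: kernels that preserve $\mu$.** For $0\le j<J$ let
$$
F_j=\tfrac18\min_i\nu_i\,e^{\eta|i-j|/16},
$$
and set $F_{-1}=F_J=0$. Define $a_j=F_j/\nu_j\le1/8$ and $b_j=F_{j-1}/\nu_j\le1/7$.

Adjacent binomial coefficients differ by a factor of at most $K$. Therefore
$$
\nu_i/\nu_j\ge K^{-1-|i-j|/M}\ge e^{-\eta|i-j|/16}/K.
$$
Also, $F_{j-1}$ and $F_j$ differ by a factor of at most $e^{\eta/16}$ when $0<j<J$. For such $j$ we obtain
$$
a_j\ge\frac1{8K},\qquad|a_j-b_j|\le\frac{\eta a_j}8. \tag{11}
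$$

Let $Q$ be the chain on cells that keeps $s_K$ fixed, moves up one level with probability $a_j$, moves down with probability $b_j$, and otherwise stays.

Take numbers $\theta_L$ with $|\theta_L|\le a_j/2$ on interior cells and $\theta_L=0$ on end cells. They define a kernel $P$ as follows. From $s\in L$, choose the next cell as $Q$ does, but with upward probability $a_j+\theta_L(\eta-\sigma(s))$ and the staying probability adjusted accordingly. Then draw the next state from $\mu$ conditioned on that cell.

Since $R_L(\eta-\sigma)=0$, the flows under $\mu$ between adjacent cells are equal in the two directions. Thus $\mu$ is invariant. As $(1+\eta)/(1-\eta)=\kappa$, this defines a task in cluster $K$.

Let $L^+$ be the cell above $L$. If $y_L=R_Lf$ for all $L$, then
$$
Pf(s)=(Qy)_L+\theta_L(\eta-\sigma(s))(y_{L^+}-y_L),\qquad s\in L, \tag{12}
$$
with the last term absent on end cells.

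**Step 4: an exact eigenvector.** Regard $z$ also as a function of the cell. For a vector $e$ on cells with $\|e\|_\infty\le\varepsilon$, put $y=z+e$ and $\Gamma=\varrho z-Qy$.

We have $(\varrho-1)|z|\le\delta J\le\varepsilon$, so $|\Gamma_L|\le|a_j-b_j|+2\varepsilon$. By (11), this is at most $\eta a_j/4$ on interior cells. It is at most $1$ on end cells. Define
$$
h_e=z-\frac1{\varrho\eta}\sum_{L\text{ interior}}\Gamma_L\psi_L-\frac1\varrho\sum_{L\text{ end}}\Gamma_L\psi_L .
$$
Every $\psi_L$ has a coefficient of absolute value at most $1$. By (10), the affine map $e\mapsto(R_LTh_e-z_L)_L$ sends the cube $\|e\|_\infty\le\varepsilon$ into itself. By Brouwer's theorem it has a fixed point $e$.

Set $f=Th_e$. Then $R_Lf=y_L$ and $y_{L^+}-y_L\ge1/2$, so $f\ne0$. On interior cells choose
$$
\theta_L=\frac{\Gamma_L}{\eta\,(y_{L^+}-y_L)},
$$
which satisfies $|\theta_L|\le a_j/2$.

By (12), $Pf=\varrho z-\Gamma_L\sigma/\eta$ on interior cells and $Pf=\varrho z-\Gamma_L$ on end cells. That is, $Pf=\varrho h_e$, and so $TPf=\varrho f$.

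The function $f$ lies in the span of the features. Two runs of (2) whose starting points differ by $f$ differ by $(\gamma\varrho)^tf$ at time $t$. Since $\gamma\varrho\ge(1-\delta)(1+2\delta)>1$, they cannot both converge. This contradiction proves the theorem. ∎

**Note.** The construction also works with $\varrho=1/\gamma$. Then $I-\gamma TP$ is singular, so solving the fixed-point equation of (2) directly does not avoid the obstruction.

## C Lower bound for arbitrary learners

We prove Theorem 2. We first build one block, governed by a sign $\omega$, and then take $k$ copies. Put
$$
\Delta_0=\frac k{8\kappa n}\le\frac1{8\kappa^2}.
$$

**Step 1: the equality case of Lemma 1.** Let $\alpha$ attain the maximum in $\Lambda(p)$. Since $\Lambda(p)>1$, we have $0<\alpha<1$. Put
$$
\theta=\frac\alpha{\alpha+(1-\alpha)\kappa},\qquad
a=\frac1{\gamma\big(\alpha+(1-\alpha)\kappa^{-1/(p-1)}\big)},\qquad
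b=a\kappa^{-1/(p-1)} .
$$
Then $\gamma(\alpha a+(1-\alpha)b)=1$ and $\theta a^p+(1-\theta)b^p=(\gamma\Lambda(p))^{-p}=1$. In particular $b<1<a$. Also $(a/b)^p<\kappa^2$, because $p>2$.

The function $t\mapsto\theta a^t+(1-\theta)b^t$ is strictly convex and equals $1$ at $0$ and at $p$. If $a$ is increased slightly, the function equals $1$ at some $p'<p$ that is as close to $p$ as we wish.

Make such an increase so that $a=e^{hu}$ and $b=e^{-hv}$ for some $h>0$ and positive integers $u,v$. Put $\zeta=e^{-hp'}$. If the increase is small enough, then
$$
\gamma(\alpha a+(1-\alpha)b)\ge1,\qquad
\theta\zeta^{-u}+(1-\theta)\zeta^v=1,\qquad
(a/b)^p\le\kappa^2,\qquad
\Delta_0^{2/p'}\ge\tfrac12\Delta_0^{2/p}. \tag{13}
$$
These imply $a\le\kappa$. They also imply $\alpha\ge(1-\gamma)/\kappa$, since $1/\gamma\le1+\alpha\kappa$.

**Step 2: a chain on levels.** Let $J$ be the least integer with $\zeta^J\le\Delta_0$. Since $\zeta^{u+v}\ge\kappa^{-2}$, we have $J>u+v$.

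The levels are $0,\dots,J+u$. Call $1,\dots,J$ the *middle* levels and $J+1,\dots,J+u$ the *top* levels. The level chain moves as follows.

- From a middle level $j$, it goes up to $j+u$ with probability $\theta$, and otherwise down to $\max(j-v,0)$.
- From level $0$, it goes to $j\in\{1,\dots,u\}$ with probability proportional to $\zeta^j$.
- From a top level, it goes to $j\in\{J-v+1,\dots,J\}$ with probability proportional to $\zeta^j$.

Define $\mu_j=\zeta^j$ on middle levels, $\mu_j=\theta\zeta^{j-u}$ on top levels, and
$$
\mu_0=\theta\sum_{i=1-u}^0\zeta^i=(1-\theta)\sum_{i=1}^v\zeta^i,
$$
where the two expressions agree by (13). The top levels have total mass $\zeta^J\mu_0$.

Each middle level receives the flow $\theta\zeta^{j-u}+(1-\theta)\zeta^{j+v}=\zeta^j$. Every other level receives its own mass by definition. So $\mu$ is invariant.

Let $G=\zeta/(1-\zeta)$. Then $\mu_0\le G$, and the total mass lies between $G/2$ and $2G$. The middle levels with $\zeta^j\le1/e$ have mass at least $G(1/e-\zeta^J)\ge G/5$.

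**Step 3: values on levels.** Put $R=(1-\gamma)/2$ and $B=16\kappa^3/(1-\gamma)^2$. For integers $j\le J+u$ define
$$
x_j=B^{-1}e^{h(j-J-u)},\qquad y_j=x_j+Bx_j^2,\qquad z_j=(y_j-y_0)_+ .
$$
Then $z_j\le y_j\le2x_j\le2/B\le R$. The minimality of $J$ gives
$$
x_0\ge\frac{\Delta_0^{1/p'}}{\kappa^2B}. \tag{14}
$$

For each middle level, choose $\delta_j\in[\kappa y_{j+u}/R,\ 2\kappa y_{j+u}/R]$ so that $w_j=\alpha-\delta_j$ is rational. We have $w_j>0$, because $\delta_j\le(1-\gamma)/(2\kappa^2)<\alpha$. Put
$$
\epsilon_j=\frac{\delta_j(1+\theta(\kappa-1))}\kappa\in[\delta_j/\kappa,\ \delta_j],\qquad
\alpha_j=w_j+\epsilon_j\in[\alpha-\delta_j,\ \alpha].
$$
Direct substitution gives
$$
\frac{w_j+\kappa\epsilon_j}{w_j+\kappa(1-w_j)}=\theta. \tag{15}
$$

By (13) and Jensen's inequality, $\gamma(\alpha a^2+(1-\alpha)b^2)\ge1/\gamma$. Since $y_{j+u}\le2\kappa x_j$, we also have $\delta_jy_{j+u}\le(1-\gamma)Bx_j^2$. Therefore
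$$
\gamma\big(\alpha_jz_{j+u}+(1-\alpha_j)z_{j-v}\big)\ \ge\ x_j+\frac{Bx_j^2}\gamma-\delta_jy_{j+u}-y_0\ \ge\ z_j .
$$
So there is $\rho_j\in[0,1]$ with
$$
\gamma\rho_j\big(\alpha_jz_{j+u}+(1-\alpha_j)z_{j-v}\big)=z_j. \tag{16}
$$
Finally, put $\beta_j=(z_j-\gamma\rho_jz_{j+u})/R$. It satisfies $|\beta_j|\le y_{j+u}/R\le\epsilon_j\le1$.

**Step 4: the tasks.** Choose an integer $M\ge16\kappa n^2$ for which every $w_jM$ is an integer. A state is a triple $(j,\sigma,i)$ consisting of a level, a sign and an index $i\in\{1,\dots,M\}$. A *cell* consists of the states with a given level and sign.

In each middle cell, a uniformly random set of $w_jM$ states has type A, and the rest have type B. Set $m=\kappa$ on states of type B and $m=1$ on all other states.

The reward is $R(1+\xi)$ for a random sign $\xi$. From the state $(j,\sigma,i)$, the next level and $\xi$ are drawn as follows.

| State | Next level | Mean of $\xi$ given the move |
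|---|---|---|
| Type A | up | $\omega\sigma\beta_j$ |
| Type B | up, with probability $\epsilon_j/(1-w_j)$ | $-\omega\sigma\beta_jw_j/\epsilon_j$ |
| Type B | down, otherwise | $0$ |
| Level $0$ or top | as in Step 2 | $\omega\sigma z_j/R$ |

All these means lie in $[-1,1]$. The next sign is drawn independently. Its mean is $\rho_j\sigma$ from a middle level and $0$ from any other level. The next index is drawn within the new cell with probability proportional to $m$.

Let $\nu$ be uniform within each level. Give level $j$ a mass proportional to $\mu_j/\bar m_j$, where $\bar m_j\in[1,\kappa]$ is the average of $m$ on that level. This distribution depends on neither $\omega$ nor the assignment of types.

*Mismatch.* Under $m\nu$ the levels have masses proportional to $\mu_j$, and by (15) they move as in Step 2. The two signs remain equally likely, and indices are redrawn in proportion to $m$. Thus $m\nu$ is invariant.

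*Value function.* Let $z(j,\sigma,i)=\sigma z_j$. We claim that $V=\frac12+\omega z$. The Bellman equation holds at level $0$ and at top levels by inspection. It holds at type A by the definition of $\beta_j$.

Now average uniformly over a middle cell. The move is up with probability $\alpha_j$, and $\xi$ is a fair sign independent of the move. By (16), the Bellman equation holds on average over the cell. It therefore holds at type B as well.

*Masses.* Step 2 gives
$$
\nu(\text{top})\le2\kappa\zeta^J\le\frac k{4n}.
$$
The middle levels with $\zeta^j\le1/e$ have $\nu$-mass at least $1/(10\kappa)$. On these levels, $z_j\ge x_j-x_0\ge x_0/p$. Hence
$$
\|z\|^2\ge\frac{x_0^2}{10\kappa p^2}. \tag{17}
$$

**Step 5: the context cannot be inferred.** Take $k$ disjoint blocks of equal sampling mass, with independent types. The context is a uniform vector of block signs in $\{-1,1\}^k$, and it determines $V$. Consider two contexts that differ in one block, and the corresponding laws of the sample, averaged over the types.

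First delete the indices from the sample. The remaining transitions are independent, and their law does not depend on the assignment of types. By the averaging in Step 4, and because $z_0=0$, the two laws differ only on transitions that start at a top level of the block in question. Such a transition has probability at most $1/(4n)$. The two samples without indices are therefore within total variation $1/4$.

Now restore the indices. The distribution of types is invariant under permutations within cells. So, given the sample without indices and given that all $2n$ states are distinct, the indices are uniform among the assignments that make the states distinct. This holds under both contexts.

A repeated state occurs with probability at most $\binom{2n}2\kappa/M\le1/8$. The two full samples are thus within total variation $1/4+2/8=1/2$.

On the block in question, the squared errors of any estimate against $\frac12+z$ and $\frac12-z$ sum to at least $2\|z\|^2$. The expected error on that block, averaged over the two contexts, is therefore at least $\|z\|^2/2$. Averaging over blocks and contexts, and using (13), (14) and (17),
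$$
\mathbb E\|\hat V-V\|^2\ \ge\ \frac{\Delta_0^{2/p}}{40\,\kappa^5B^2p^2}\ \ge\ \frac{(1-\gamma)^4}{81920\,\kappa^{12}p^2}\left(\frac kn\right)^{2/p}. \qquad\blacksquare
$$

## D Transfer risk of Algorithm 1

We prove Theorem 3. Constants denoted $C$ or $C_0$ depend only on $\gamma$ and $\kappa$. The loss is at most $4$, so we may assume $\Delta<1$.

**Step 1: the signal controls the variance.** We find a function $h\ge0$ such that, for all $z:\mathcal S\to[-1,1]$ and all $|x|\le1$,
$$
\langle g(z),z-\gamma Pz\rangle\ge\mathbb E_\nu h(z),\qquad
g(x)^2+\tau^{p-2}x^2\le C_0\big(h(x)+\tau^p\big). \tag{18}
$$
If $\gamma<\gamma_\kappa$, set $p=2$, $\tau=\sqrt\Delta$ and $h(x)=(1-\gamma\Lambda(2))x^2$. Then (18) follows from (8) with $t=0$.

If $\gamma>\gamma_\kappa$, let
$$
h(x)=(1-\gamma)\sum_{i=1}^Iv_i\,\frac{t_i}2\,(|x|-t_i/2)_+^{p-1}.
$$
The first inequality in (18) is a weighted sum of (8) with $q=p$ and $t=t_i/2$.

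For the second, note that $\sum_iv_i\le2/(1-2^{2-p})$, so $|g(x)|\le C|x|^{p-1}$. If $|x|<\tau$, the left side is then at most $C\tau^p$. Otherwise choose $i$ with $t_i\le|x|\le2t_i$. This gives
$$
h(x)\ge(1-\gamma)\,2^{-p}\big(t_i^{2p-2}+\tau^{p-2}t_i^2\big),
$$
which proves (18).

In both cases $|g|\le C$ on $[-1,1]$, and $\Delta^{1/p}/2\le\tau\le\Delta^{1/p}$.

**Step 2: comparisons with the true context.** Condition on the task, its context $*$, and the first $n$ transitions. Put
$$
\varepsilon=\|f_*-V\|,\qquad z_c=\frac{f_c-f_*}2,\qquad H_c=\mathbb E_\nu h(z_c),\qquad G_c=\|g(z_c)\|.
$$
The midpoint of $f_c$ and $f_*$ is $f_*+z_c$. Using (18) and $\|P\|\le\sqrt\kappa$,
$$
\mathbb ED_{c*}=\big\langle g(z_c),(I-\gamma P)(z_c+f_*-V)\big\rangle\ge H_c-(1+\sqrt\kappa)\,\varepsilon G_c .
$$
Each summand of $D_{c*}$ is at most $2|g(z_c(s_i))|$ in absolute value. By Bernstein's inequality and a union bound, with probability at least $1-Ke^{-x}$,
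$$
D_{c*}\ge H_c-CG_c\big(\varepsilon+\sqrt{x/n}\big)-Cx/n\qquad\text{for all }c .
$$
Let $X=\max_c(H_c/2-D_{c*})$. It is nonnegative, as the choice $c=*$ shows. By (18), $H_c\ge G_c^2/C_0-\tau^p$. Maximizing the resulting quadratic in $G_c$ gives $X\le C(\tau^p+\varepsilon^2+x/n)$ on the event above. Integrating the tail,
$$
\mathbb EX\le C\Big(\tau^p+\varepsilon^2+\frac{\ln K}n\Big). \tag{19}
$$

**Step 3: the selected context.** Since $g$ is odd, $D_{*c}=-D_{c*}\le X$ for every $c$. The choice of $\hat c$ gives $D_{\hat c*}\le\max_cD_{*c}\le X$. By the definition of $X$, it follows that $H_{\hat c}\le4X$.

Now (18) yields $\tau^{p-2}\|z_{\hat c}\|^2\le C_0(4X+\tau^p)$. We also have $\|f_{\hat c}-V\|^2\le2\varepsilon^2+8\|z_{\hat c}\|^2$. Combining these with (19) and $\tau\le1$,
$$
\mathbb E\|f_{\hat c}-V\|^2\le C\Big(\tau^2+\tau^{2-p}\Big(\varepsilon^2+\frac{\ln K}n\Big)\Big).
$$
Finally, average over the task and the first $n$ transitions. Clipping does not increase the error, so $\mathbb E\varepsilon^2\le\mathcal E$. The transfer risk is therefore at most $C(\tau^2+\tau^{2-p}\Delta)\le C\Delta^{2/p}$. ∎
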